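# On the Limit of Stable Aggregation: Gaussian Multi-Branch Networks of Depth at Least Three Are Either Lazy or Unstable

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability of a multi-branch network is usually certified at initialization. The STAM rule, which multiplies the sum of $C$ branches by $C^{-1/2}$, was derived in this way, and it leaves the branches almost frozen during training. We ask whether another common aggregation weight $\alpha$ can keep stability and let the branches move. We study gradient flow on the quadratic loss from Kaiming's Gaussian initialization as $C\to\infty$, with ReLU branches of fixed size and a fixed dataset of pairwise nonparallel inputs. For branch depth $b\ge3$ the answer is no. The gradient bound that holds at initialization persists throughout training exactly when $\alpha$ is at least of order $(\log C)^{b/2-1}/C$. Below this threshold a few branches take over. With average aggregation, the squared gradient norm exceeds the bound by a factor $C^{1-2/b+o(1)}$. Hence, for every $\alpha$, stable training moves the average branch by $O((\log C)^{1-b/2})$, and this rate is attained. For nonzero scalar labels and linearly independent inputs with nonpositive inner products, the same movement bound holds without any stability assumption. For one sample with a scalar label, we find the threshold constant. The obstruction disappears at depth two, and also when the initialization is truncated.

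## 1 Introduction

A multi-branch block runs many small networks in parallel and adds their outputs, as in ResNeXt (Xie et al., 2017). The weight in front of the sum decides how the block behaves when the number $C$ of branches grows. The paper *On the Stability of Multi-branch Network* (Anonymous), which we call the STAM paper, shows that at initialization the squared output norm and the squared gradient norm per unit of loss scale with $C\alpha^2$. It therefore proposes $\alpha=C^{-1/2}$. Its Hessian analysis of linear branches suggests that a smaller weight, such as the average $\alpha=1/C$, calls for a proportionally larger learning rate.

There is a good reason to want a smaller weight. Under STAM a typical branch moves by order $C^{-1/2}$, so it keeps its random features. For two-layer branches the remedy is known. The weight $1/C$ gives the mean-field limit, in which the branches move by a constant amount and the dynamics do not depend on $C$ (Chizat & Bach, 2018; Mei et al., 2018). It is natural to expect the same improvement for deeper branches.

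In this paper we show that this improvement does not exist, and we determine how much can be gained over STAM. The obstruction is the Gaussian tail. A branch of depth $b\ge3$ and norm $R$ can run away in time of order $R^{2-b}$, and the largest of $C$ Gaussian branches has norm of order $\sqrt{\log C}$. Unless the data are fitted first, a few extreme branches dominate the network before a typical branch has moved.

Our results concern gradient flow on the quadratic loss with a common weight $\alpha$. The branch size and the data are fixed, and $C\to\infty$. For Gaussian initialization and $b\ge3$, the contributions are the following.

- We locate the smallest aggregation weight that is stable throughout training at order $(\log C)^{b/2-1}/C$. Below it, we find the time at which stability is lost and the exponent of the gradient growth. This holds for every width and all pairwise nonparallel inputs.
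- We deduce that no weight permits stable training with average branch movement above order $(\log C)^{1-b/2}$. This bound is attained.
- For nonzero scalar labels and linearly independent inputs with nonpositive inner products, we show that giving up stability does not increase the movement. For one sample with a scalar label, we compute the critical constant and the share of the label taken by the extreme branches.

### 1.1 Related Work

Littwin et al. (2020) study jointly trained ensembles with weight $C^{-1/2}$ and show, for analytic activations, that their tangent kernel is nearly constant. Chizat et al. (2019) develop the general theory of lazy training, and our Theorem 1 is an argument of their type. From a criterion evaluated at initialization, their Section 1.2 concludes that a sum of independent centered units is lazy whenever $C\alpha\to\infty$. Theorem 2 shows that this conclusion fails for deep Gaussian branches. Their theorems, which involve uniform Lipschitz bounds, are unaffected. Luo et al. (2021) give a phase diagram for two-layer networks.

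The closest work on the mechanism is by Kumar & Haupt (2025a;b;c). For a fixed homogeneous network at vanishing initialization, they study the flow that maximizes correlation with the labels. They show that it can blow up in finite time above degree two, and that in a sum the first term to blow up dominates. Their early-phase theory assumes locally Lipschitz gradients. Bantzis et al. (2025) study the first escape in ReLU networks. Shi et al. (2022) and Kim & Lee (2026) study competition among linear pathways. Glasgow et al. (2025, Section 5.3) observe that rare, amplified neurons can break the mean-field approximation. An analogous effect in coagulation is instantaneous gelation (Carr & da Costa, 1992). We are not aware of an earlier determination of the threshold, the growth exponent, or the maximal movement as functions of $C$.

We use three known ideas. The conservation of differences of squared layer norms is from Du et al. (2018). Lemma 2 is a perturbation-resistant relative of the normalized-margin monotonicity of Lyu & Li (2020). Specializing a unit to part of the data is familiar from work on orthogonal inputs (Boursier et al., 2022).

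## 2 Model Description and Notations

We use the feedforward model of the STAM paper with a common weight $\alpha>0$:

$$\mathcal N(x)=\alpha\sum_{k=1}^C\mathcal B(x;w_k),\qquad \mathcal B(x;w)=W_b\,\phi(W_{b-1}\cdots\phi(W_1x)).\tag{1}$$

- The activation $\phi$ is ReLU. A branch has parameters $w=(W_1,\dots,W_b)$, width $m$, input dimension $p$ and output dimension $d$.
- Under *Kaiming's initialization* all entries are independent centered Gaussians. The variance in layer $a$ is $\sigma_a^2=2/m$ for $a<b$, and $\sigma_b^2=1/d$.
- The inputs $x_1,\dots,x_n$ are unit vectors, no two of them parallel. The labels are stacked into a nonzero vector $y\in\mathbb R^N$, where $N=nd$.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. Let $F(w)\in\mathbb R^N$ stack the vectors $\mathcal B(x_i;w)$. The output, residual and loss are

$$f=\alpha\sum_kF(w_k),\qquad r=y-f,\qquad \mathcal L=\tfrac12\|r\|^2 .$$

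Let $\partial F(w)$ be the set of matrices whose $i$-th row lies in the Clarke subdifferential of $F_i$ at $w$, for every $i$. A *gradient flow* is a locally absolutely continuous solution on $[0,\infty)$ of

$$\dot w_k=\alpha J_k^Tr,\qquad J_k\in\partial F(w_k),\qquad\text{for almost every }t.\tag{2}$$

This includes every Clarke subgradient trajectory of $\mathcal L$ (Clarke, 1983), so solutions exist. We do not assume uniqueness. We exclude the trivial case $r(0)=0$.

We follow two quantities, the *backward gain* and the *movement*:

$$G(t)=\frac{\sum_k\|\dot w_k\|^2}{2\mathcal L\cdot C\alpha^2},\qquad 
\Delta(t)=\frac1C\sum_k\min\Big\{1,\frac{\|w_k(t)-w_k(0)\|}{\|w_k(0)\|}\Big\}.\tag{3}$$

The gradient bound in Theorem 2 of the STAM paper corresponds to $G=O(1)$ at initialization. We call training *stable* if $G$ stays bounded independently of $C$, and *lazy* if $\Delta$ tends to zero with $C$. Stability is thus measured against $C\alpha^2$, the scale by which that paper sets the learning rate. Bounds and suprema involving $G$ ignore null sets of times.

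Throughout, put

$$\kappa=C\alpha,\qquad \tau=(\log C)^{1-b/2}.$$

The sum, STAM and average aggregations have $\kappa=C$, $\sqrt C$ and $1$, respectively. Constants may depend on the branch architecture, the initialization law, the data and any stated $\epsilon$, but not on $C$ or $\alpha$. *With high probability* refers to an event of the initialization whose probability tends to one as $C\to\infty$.

## 3 Stability of Multi-branch Network Throughout Training

### 3.1 Backward process above and below the threshold

We start with the stable side.

**Theorem 1.** *Let $b\ge2$ and use Kaiming's initialization. There is a constant $A$ such that, with high probability, for every $\kappa\ge A/\tau$ and every gradient flow,*

$$A^{-1}\le G(t)\le A,\qquad \mathcal L(t)\le\mathcal L(0)e^{-2C\alpha^2t/A},\qquad \frac{\|r(0)\|}{A\kappa}\le\sup_t\Delta(t)\le\frac{A\|r(0)\|}{\kappa}.$$

*If each initial branch is instead conditioned on $\|w_k\|\le R_0$ for a fixed $R_0>0$, the same conclusions hold for every $\kappa\ge A$.*

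*Proof.* The loss is exhausted before even the largest branch can double its norm. See Appendix A.2. $\square$

For $b\ge3$, the logarithm in the condition $\kappa\ge A/\tau$ is necessary. To state this, let $e=y/\|y\|$ and define

$$\Lambda=\max_{\|W_1\|=\dots=\|W_b\|=1}\langle e,F(w)\rangle,\qquad 
T(v)=\frac12\int_0^\infty\prod_{a=1}^b(v_a+z)^{-1/2}dz,$$

$$\chi=\inf\Big\{T(v):\ v_a>0,\ \sum_a\frac{v_a}{2\sigma_a^2}\le1\Big\},\qquad s_*=\frac{\chi\tau}{\Lambda}.\tag{4}$$

Both $\Lambda$ and $\chi$ are positive and finite. When all variances equal $2/m$, the arithmetic–geometric mean inequality gives $\chi=(mb/4)^{b/2-1}/(b-2)$.

**Theorem 2.** *Let $b\ge3$, use Kaiming's initialization, and fix $\epsilon\in(0,1/3)$. There are $c,A>0$ such that the following holds with high probability. For every $0<\kappa\le c/\tau$ and every gradient flow, there is a time*

$$t_1\in(1\pm2\epsilon)\,\frac{s_*}{\alpha\|y\|}$$

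*with these properties.*

*(a) $\Delta(t)\le A\tau$ for all $t\le t_1$.*

*(b) At time $t_1$, a set of at most $C^\epsilon$ branches contributes a vector of norm at least $1/A$ to the output. The sum of all other contributions has norm at most $A\kappa\tau$.*

*(c) The backward gain satisfies*

$$C^{1-2/b-\epsilon}\ \le\ \kappa^{2-2/b}\sup_{t\le t_1}G(t)\ \le\ A\,C^{1-2/b}.$$

*Proof.* While the output is small, all branches are driven in nearly the direction $e$. We determine which branches run away first and show that their outputs cannot cancel. See Appendices A.3–A.5. $\square$

The two sides combine into a bound that covers every weight, including weights chosen after seeing the initialization.

**Corollary 1.** *Let $b\ge3$, use Kaiming's initialization, and fix $\epsilon\in(0,1/3)$. There is a constant $A$ such that, with high probability, for every $\alpha>0$, every gradient flow and every $t$,*

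$$\sup_{t'\le t}G(t')\le C^{1-2/b-\epsilon}\quad\Longrightarrow\quad\Delta(t)\le A(\log C)^{1-b/2}.$$

*Movement of this order is attained, with bounded gain, when $\kappa$ is a large constant multiple of $1/\tau$.*

*Proof.* See Appendix A.5. $\square$

**Remark 1.** The proofs use only properties (P1)–(P4) of Appendix A.1. They therefore apply also to deep linear branches on linearly independent inputs, so the effect is not caused by nonsmoothness.

### 3.2 Consequences for Design Rules

**Aggregation.** The STAM paper requires $C\alpha^2=O(1)$. Together with Theorems 1 and 2, this leaves, for $b\ge3$, the window

$$\frac{(\log C)^{b/2-1}}{C}\ \lesssim\ \alpha\ \lesssim\ \frac1{\sqrt C}.$$

STAM is its upper end. The movement can be raised from order $C^{-1/2}$ to order $(\log C)^{1-b/2}$ by going to the lower end, and stable training allows no more.

**Rescaling the learning rate.** Average aggregation lies outside the window. The top eigenvalue of the tangent kernel $\alpha^2\sum_kJ_kJ_k^T$ is $O(C\alpha^2)$ initially and is always at least $C\alpha^2G$. It is also the top eigenvalue of the Gauss–Newton part of the Hessian. By Theorem 2 it grows by a factor of at least $C^{1-2/b-\epsilon}$. Moreover, the output changes by a constant within mean-field time $t_1/C=O(\tau)$. So the output curves have no continuous, locally uniform limit in that time scale.

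**Scaling down the initialization.** By homogeneity, sum aggregation with every initial weight multiplied by $\gamma$ is model (1) with $\alpha=\gamma^b$, up to a linear change of time. The movement is unchanged, and the gain changes by a factor that is constant in time. A common scaling of the initialization therefore does not avoid the obstruction.

**Truncation.** By Theorem 1, a large constant $\kappa$ gives bounded gain and movement bounded away from zero if $b=2$, or if the initialization is truncated. The depth and tail assumptions of Corollary 1 are both needed.

## 4 Training Beyond the Loss of Stability

Corollary 1 leaves open whether the typical branch might move after the gradient has exploded. For a class of data that includes orthonormal inputs, it does not.

**Theorem 3.** *Let $b\ge3$ and $d=1$, and use Kaiming's initialization. Suppose the inputs are linearly independent, $\langle x_i,x_j\rangle\le0$ for $i\ne j$, and every label is nonzero. There is a constant $A$ such that, with high probability, for every $\alpha>0$ and every gradient flow,*

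$$\sup_{t\ge0}\Delta(t)\le A(\log C)^{1-b/2},\qquad\text{while}\qquad\mathcal L(t)\to0 .$$

*Proof.* Some extreme branches respond to a single sample. They cannot escape to infinity, which bounds the time integral of each residual coordinate. An energy identity then bounds the integral of the residual norm. See Appendix B.1. $\square$

For one sample the transition has an exact location. Let $\lambda_0=\mathbb E\|\nabla F(w)\|^2$ at initialization, and put $\beta_c=|y|/(\lambda_0\chi)$.

**Proposition 1.** *Let $b\ge3$ and $n=d=1$, use Kaiming's initialization, and suppose $\kappa\tau\to\beta\in(0,\infty)$. For each $\epsilon\in(0,1/3)$, with high probability every gradient flow satisfies the following.*

*(a) If $\beta>\beta_c$, then $\sup_tG(t)=O(1)$.*

*(b) If $\beta<\beta_c$, then $C^{1-2/b-\epsilon}\le\sup_tG(t)\le C^{1-2/b}$. At every sufficiently late time, some set of at most $C^\epsilon$ branches contributes $(1-\beta/\beta_c\pm\epsilon)\,y$ to the output.*

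*Proof.* The ordinary branches fit the label at a constant rate until the extreme branches run away and supply the remainder. See Appendix B.2. $\square$

## 5 Conclusion

For Gaussian branches of depth at least three, stability at initialization extends through gradient-flow training only down to an aggregation weight of order $(\log C)^{b/2-1}/C$. No common weight gives both stability and a nonvanishing movement of the typical branch. Truncating the initialization restores this combination.

The results are asymptotic in $C$. With equal variances, $\chi\tau$ is small only when $\log C$ is at least of order $mb$, so we make no claim about experiments with a few dozen wide branches. We have not proved Theorem 3 for general data, and we do not treat unequal aggregation weights or finite step sizes.

## References

Anonymous. On the stability of multi-branch network. Manuscript under double-blind review.

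I. Bantzis, J. B. Simon, and A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. arXiv:2505.21722, 2025.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 2007.

E. Boursier, L. Pillaud-Vivien, and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. In *NeurIPS*, 2022.

J. Carr and F. P. da Costa. Instantaneous gelation in coagulation dynamics. *Zeitschrift für angewandte Mathematik und Physik*, 1992.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In *NeurIPS*, 2018.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

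F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

M. Glasgow, D. Wu, and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110, 2025.

H.-S. Kim and S. Lee. Gradient descent with large step size restores symmetry in deep linear networks with multi-pathway. arXiv:2606.05219, 2026.

A. Kumar and J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. *TMLR*, 2025a.

A. Kumar and J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. arXiv:2502.15952, 2025b.

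A. Kumar and J. Haupt. Learning neural networks by neuron pursuit. arXiv:2509.12154, 2025c.

E. Littwin, B. Myara, S. Sabah, J. Susskind, S. Zhai, and O. Golan. Collegial ensembles. In *NeurIPS*, 2020.

T. Luo, Z.-Q. J. Xu, Z. Ma, and Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. *JMLR*, 2021.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. In *ICLR*, 2020.

S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

J. Shi, E. Shea-Brown, and M. Buice. Learning dynamics of deep linear networks with multiple pathways. In *NeurIPS*, 2022.

S. Xie, R. Girshick, P. Dollár, Z. Tu, and K. He. Aggregated residual transformations for deep neural networks. In *CVPR*, 2017.

## A Proofs in Section 3

### A.1 Preliminaries

We use four properties of $F$.

**(P1)** $F$ is locally Lipschitz, semialgebraic, odd in $W_b$, and positively homogeneous of degree one in each layer. The graph of $\partial F$ is closed and semialgebraic. Fix $M$ such that $\|F(w)\|\le M\|w\|^b$ and $\|J\|\le M\|w\|^{b-1}$ for $J\in\partial F(w)$. Enlarge $M$ so that both $\|F\|$ and $\|J\|$ are at most $M$ on

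$$\mathbb T=\{w:\|W_a\|=1\text{ for all }a\}.$$

**(P2)** If $J^{(a)}$ is the block of $J\in\partial F(w)$ belonging to layer $a$, then $J^{(a)}W_a=F(w)$. This is Euler's identity at points of differentiability, and it passes to limits and convex combinations. In particular,

$$\|J^Tu\|\ge b\,|\langle u,F(w)\rangle|/\|w\|.$$

**(P3)** Along any absolutely continuous curve $w(t)$, for almost every $t$ we have $\frac d{dt}F(w)=J\dot w$ for *all* $J\in\partial F(w)$. This chain rule holds for every locally Lipschitz semialgebraic function (Davis et al., 2020, Theorem 5.8).

**(P4)** The range of $F$ spans $\mathbb R^N$. Indeed, a branch with one nonzero path realizes $(\phi(\theta^Tx_i)\,\xi)_{i\le n}$ for any $\theta\in\mathbb R^p$ and $\xi\in\mathbb R^d$. The functions $\theta\mapsto\phi(\theta^Tx_i)$ are linearly independent, because their gradients jump across distinct hyperplanes. Together with oddness, this gives $\Lambda>0$.

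**Change of time.** By (P3), $\dot r=-\alpha^2\sum_kJ_kJ_k^Tr$. The matrix is locally bounded in time, so $r$ never vanishes. Set

$$u=r/\|r\|,\qquad s(t)=\alpha\int_0^t\|r\|,\qquad s_\infty=\lim_{t\to\infty}s(t).$$

From now on we parametrize by $s\in[0,s_\infty)$ and write a prime for $d/ds$. Then

$$w_k'=J_k^Tu,\qquad G=\frac1C\sum_k\|w_k'\|^2,\qquad \|r\|'=-\kappa G.\tag{5}$$

If $s_\infty<\infty$, then $r\to0$, because $\|r\|$ is nonincreasing and integrable in $t$.

**Initialization.** Put

$$\rho=\sqrt{\log C},\qquad I(w)=\sum_a\frac{\|W_a\|^2}{2\sigma_a^2},\qquad S_\theta=\{k:I(w_k(0))>\theta\log C\}.$$

**Lemma 1.** *Each of the following holds with high probability.*

*(a) For fixed $\theta,\eta>0$, $|S_\theta|\le C^{1-\theta+\eta}$. In particular, $S_\theta$ is empty for fixed $\theta>1$, and $\max_k\|w_k(0)\|=O(\rho)$.*

*(b) For a constant $M_0$,*

$$\frac1C\sum_k(1+\|w_k(0)\|)^{2b}\le M_0,\qquad \Big\|\frac1C\sum_kF(w_k(0))\Big\|\le C^{-1/3}.$$

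*Any fixed set of probability $\pi>0$ contains at least $\pi C/2$ initial branches. Part (b) also holds for the truncated initialization.*

*(c) If a fixed open set $O$ meets $\{I<1\}$, then some $w_k(0)$ lies in $\rho O$.*

*Proof.* The Gaussian density is proportional to $e^{-I}$, so $\mathbb Ee^{\lambda I}<\infty$ for $\lambda<1$. Two applications of Markov's inequality give (a). Part (b) follows from Chebyshev's inequality, since $\mathbb EF=0$ by oddness. For (c), $O$ contains a ball on which $I\le1-\eta$ for some $\eta>0$. Hence $\rho O$ has probability at least a constant times $C^{-1+\eta}$, and independence finishes the proof. $\square$

**Slow branches.** Let $M_1=2^{b-1}M$. Until a branch has moved by $\|w(0)\|$, its speed is at most $M_1\|w(0)\|^{b-1}$. Therefore

$$\min\Big\{1,\frac{\|w(s)-w(0)\|}{\|w(0)\|}\Big\}\le M_1\|w(0)\|^{b-2}s,\qquad\text{and so}\qquad \Delta\le M_0M_1s.\tag{6}$$

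Call a branch *slow up to $\bar s$* if $M_1\|w(0)\|^{b-2}\bar s<1$. For such a branch and $s\le\bar s$, we have $\|w(s)\|\le2\|w(0)\|$ and

$$\|F(w(s))-F(w(0))\|\le M_1\|w(0)\|^{b-1}\|w(s)-w(0)\|\le M_1^2\|w(0)\|^{2b-2}s.\tag{7}$$

Let $b\ge3$ and fix $K>0$. Since $\rho^{b-2}\tau=1$, there is $\theta=\theta(K)\in(0,1)$ such that all branches outside $S_\theta$ are slow up to $K\tau$. Lemma 1(a) gives $|S_\theta|\le C^{1-\theta/2}$. Deleting $S_\theta$ thus changes the initial average of $F$ by $O(C^{-\theta/2}\rho^b)=o(\tau)$. By (7) and Lemma 1(b), there is a constant $M_K$ with

$$\Big\|\frac1C\sum_{k\notin S_\theta}F(w_k(s))\Big\|\le M_K\tau\qquad\text{for }s\le K\tau.\tag{8}$$

### A.2 Proof of Theorem 1

By (P4) and homogeneity, choose $w^{(1)},\dots,w^{(N)}$ in the interior of the support of the initialization such that the vectors $F(w^{(j)})$ form a basis. By continuity there are $\eta,c_0>0$ with the following property. For every unit vector $u$, there is a $j$ such that $|\langle u,F\rangle|\ge c_0$ throughout the ball of radius $2\eta$ about $w^{(j)}$.

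Each ball of radius $\eta$ contains a fixed positive fraction of the initial branches. Their speeds are bounded, so they stay in the larger ball for $s\le s_0$, where $s_0>0$ is a constant. By (P2), there is a constant $\lambda>0$ with $G\ge\lambda$ for $s\le s_0$, whatever $\alpha$ is. Now (5) gives

$$s_\infty\le\frac{\|r(0)\|}{\lambda\kappa}\le\frac1\lambda\Big(\frac{\|y\|}\kappa+C^{-1/3}\Big),\tag{9}$$

provided that the right side is below $s_0$.

Under Kaiming's initialization, $\max_k\|w_k(0)\|^{b-2}=O(1/\tau)$. Under truncation it is $O(1)$. In either case, for $A$ large, the assumption on $\kappa$ makes (9) applicable and makes every branch slow up to $s_\infty$. Thus $\lambda\le G\le M_1^2M_0$ at all times. The loss bound follows from $\dot{\mathcal L}=-2C\alpha^2G\mathcal L$. The upper bound on $\Delta$ follows from (6) and (9).

For the lower bound, recall that $r\to0$. Use the first bound of (7) for branches with $\|w_k(0)\|\le R$, and the second for the rest. This gives

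$$\frac{\|r(0)\|}{\kappa}\le M_1R^b\sup_t\Delta(t)+M_1^2M_0R^{-2}s_\infty .$$

For a large constant $R$, (9) makes the last term at most half of the left side. $\square$

### A.3 One branch result

Assume $b\ge3$ from now on. Consider one solution of $w'=J^Tu$, and put $v_a=\|W_a(0)\|^2>0$. By (P2),

$$\|W_a(s)\|^2=v_a+z(s)\ \text{ for all }a,\qquad z(0)=0,\qquad z'=2\langle u,F(w)\rangle .$$

When all layers are nonzero, define

$$\Theta=\big(W_a/\|W_a\|\big)_a\in\mathbb T,\qquad \Pi=\prod_a\|W_a\|,\qquad \Psi=\langle e,F(\Theta)\rangle\le\Lambda .$$

Call $\max_a\|W_a\|/\min_a\|W_a\|$ the *imbalance*. It does not increase while $z$ increases.

Let $\Phi_v(z)=\frac12\int_0^z\prod_a(v_a+\zeta)^{-1/2}d\zeta$, so that $\Phi_v(\infty)=T(v)$. If $\|u-e\|\le\delta$, then

$$\frac d{ds}\Phi_v(z)=\langle u,F(\Theta)\rangle\in[\Psi-M\delta,\Psi+M\delta].\tag{10}$$

Since $T(\mu v)=\mu^{1-b/2}T(v)$ for $\mu>0$, we also have

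$$T(v)\ge\chi\,I(w(0))^{1-b/2},\qquad T(v)-\Phi_v(z)\le\frac{z^{1-b/2}}{b-2}\quad(z>0).\tag{11}$$

The next lemma keeps a branch aligned with $e$ however large it becomes.

**Lemma 2.** *There is a finite set $\mathcal V\subset\mathbb R$ with the following property. For every $\psi>0$ outside $\mathcal V$ and every $H\ge1$, there is $\delta>0$ such that the following holds. Suppose $\|u-e\|\le\delta$ on $[s',s'']$, and that at time $s'$ the imbalance is at most $H$ and $\Psi>\psi$. Then both inequalities persist on $[s',s'']$.*

*Proof.* For $\Theta\in\mathbb T$, $\hat J\in\partial F(\Theta)$ and $\xi\in\mathbb R^N$, let $g_a(\xi)$ be the projection of $(\hat J^{(a)})^T\xi$ onto $\Theta_a^\perp$. Let $Z$ be the set of $\Theta$ for which some $\hat J$ has $g_a(e)=0$ for all $a$.

The set $Z$ is semialgebraic, so it is a finite union of connected $C^1$ manifolds (Bochnak et al., 1998). By (P3), $\Psi$ has zero derivative almost everywhere along any $C^1$ curve in $Z$. Hence $\mathcal V=\Psi(Z)$ is finite. This is the usual nonsmooth Sard argument (Bolte et al., 2007).

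Fix $\psi\notin\mathcal V$. The pairs $(\Theta,\hat J)$ form a compact set. So there is $\nu>0$ such that

$$|\Psi-\psi|\le\nu\quad\Longrightarrow\quad\sum_a\|g_a(e)\|^2\ge\nu\ \text{ for every }\hat J\in\partial F(\Theta).$$

Choose $\delta$ with $M\delta<\psi$ and $bH^2M^2\delta<\nu$.

Layerwise homogeneity gives $J^{(a)}=\Pi\|W_a\|^{-1}\hat J^{(a)}$ for some $\hat J\in\partial F(\Theta)$. Hence $\Theta_a'=\Pi\|W_a\|^{-2}g_a(u)$. Applying (P3) to the curve $\Theta$ with this same $\hat J$ yields

$$\Psi'=\Pi\sum_a\|W_a\|^{-2}\langle g_a(e),g_a(u)\rangle .$$

As long as $\Psi>\psi$, we have $z'>0$. The layers then stay nonzero and the imbalance stays at most $H$. If also $\Psi\le\psi+\nu$, then almost everywhere

$$\Psi'\ge\frac{\Pi}{\max_a\|W_a\|^2}\,(\nu-bH^2M^2\delta)>0 .$$

So there is no first time at which $\Psi$ falls to $\psi$. $\square$

### A.4 Many branches driven in a nearly constant direction

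**Lemma 3.** *For each $\epsilon\in(0,1/3)$ there are positive constants $\delta\le\epsilon/2$, $R$, $c_1$ and $M_2$ such that the following holds with high probability. Suppose a gradient flow has $\|u-e\|\le\delta$ on $[0,s]$, where $s<s_\infty$. Call branch $k$ heavy if $\|w_k(s)\|>R\rho$, and let $\mathcal H$ be the set of heavy branches. Then, at time $s$:*

*(i) $s\le(1+\epsilon/8)s_*$.*

*(ii) $|\mathcal H|\le C^\epsilon$, and $\mathcal H$ is empty if $s\le(1-\epsilon)s_*$.*

*(iii) $\langle u,F(w_k)\rangle\ge c_1\|w_k\|^b$ for all $k\in\mathcal H$.*

*(iv) $\big\|\frac1C\sum_{k\notin\mathcal H}F(w_k)\big\|\le M_2\tau$ and $\frac1C\sum_{k\notin\mathcal H}\|w_k\|^{2b-2}\le M_2$.*

*Proof.* We impose finitely many upper bounds on $\delta$ and lower bounds on $R$.

**(i)** Choose $v^0$ with $\sum_av_a^0/(2\sigma_a^2)<1$ and $T(v^0)<(1+\epsilon/16)\chi$. Let $w^0$ have squared layer norms $v^0$ and $\Psi=\Lambda$. Let $H$ exceed its imbalance. Choose $\psi_1\in(0,\Lambda)\setminus\mathcal V$ close to $\Lambda$, and then $\delta$ small, so that Lemma 2 applies to $(\psi_1,H)$ and

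$$\frac{1+\epsilon/16}{\psi_1-M\delta}\le\frac{1+\epsilon/8}{\Lambda}.$$

Let $O$ be the open set of parameters with nonzero layers, imbalance below $H$, $\Psi>\psi_1$ and $T(v)<(1+\epsilon/16)\chi$. It contains $w^0$, so by Lemma 1(c) some branch starts in $\rho O$. For this branch, Lemma 2 and (10) give

$$(\psi_1-M\delta)s\le\Phi_v(z(s))<T(v)<(1+\epsilon/16)\chi\tau .$$

This proves (i).

**(ii)** Consider any branch with $z(s)>0$. Integrate (10) from the last time at which $z=0$, and use (11):

$$\frac{z(s)^{1-b/2}}{b-2}\ge T(v)-(\Lambda+M\delta)s.\tag{12}$$

If $k\notin S_{1-\epsilon/2}$, then (11) gives $T(v)\ge(1+\epsilon/4)\chi\tau$. By (i), $(\Lambda+M\delta)s\le(1+\epsilon/6)\chi\tau$ for small $\delta$. The right side of (12) is then at least $\epsilon\chi\tau/12$, which forces $z(s)=O(\log C)$. Since $\|w(s)\|^2=\|w(0)\|^2+bz(s)$, the branch is not heavy when $R$ is large. Branches with $z(s)\le0$ are not heavy either. Thus $\mathcal H\subset S_{1-\epsilon/2}$, and Lemma 1(a) gives $|\mathcal H|\le C^\epsilon$.

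By Lemma 1(a) and (11), every branch has $T(v)\ge(1-\epsilon/4)\chi\tau$. If $s\le(1-\epsilon)s_*$ and $\delta$ is small, then $(\Lambda+M\delta)s\le(1-\epsilon/2)\chi\tau$. The same argument shows that no branch is heavy.

**(iii)** Let $V$ be a fixed multiple of $\log C$ that bounds every initial squared layer norm. For large $R$, a heavy branch has $z(s)>2V$. Take an earlier interval on which $z$ goes from $V$ to $2V$ while staying between these values. On this interval the imbalance is at most $\sqrt2$, and $\Phi_v(z)$ increases by at least $\frac12V(3V)^{-b/2}$, a constant multiple of $\tau$. The interval has length at most $2s_*$.

By (10), at some point of the interval $\langle u,F(\Theta)\rangle\ge c_2$, where $c_2>0$ depends on neither $C$ nor $\delta$. Fix $\psi_2\in(0,c_2/2)\setminus\mathcal V$. Take $\delta$ small enough that $M\delta<\psi_2/2$ and Lemma 2 applies to $(\psi_2,\sqrt2)$. At that point $\Psi>\psi_2$. Lemma 2 then gives, at time $s$,

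$$\langle u,F(w)\rangle\ge\frac{\psi_2}2\,\Pi\ge\frac{\psi_2}2\,(2b)^{-b/2}\|w\|^b .$$

**(iv)** Take $K=2\chi/\Lambda$ and $\theta=\theta(K)$ in (8). The branches outside $S_\theta$ are slow, and they are not heavy when $R$ is large. Their contributions are bounded by (8) and Lemma 1(b). The remaining branches that are not heavy number at most $C^{1-\theta/2}$ and have norm at most $R\rho$. They contribute $o(\tau)$ to either average. $\square$

Lemma 3 relates the gain to the output $h=\alpha\sum_{k\in\mathcal H}F(w_k)$ of the heavy branches. By (iii), (P1) and (P2), up to constant factors,

$$\|h\|/\alpha\asymp\sum_{k\in\mathcal H}\|w_k\|^b,\qquad \|w_k'\|\asymp\|w_k\|^{b-1}\quad(k\in\mathcal H).$$

Put $q=2-2/b$. For at most $C^\epsilon$ nonnegative numbers $a_k$,

$$C^{-\epsilon(q-1)}\Big(\sum a_k\Big)^q\le\sum a_k^q\le\Big(\sum a_k\Big)^q .$$

Apply this with $a_k=\|w_k\|^b$, and use (iv) for the other branches. For some constants $c_3,M_3>0$ we obtain

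$$c_3\,C^{(1-\epsilon)(1-2/b)}\Big(\frac{\|h\|}\kappa\Big)^{2-2/b}\le G\le M_3+M_3\,C^{1-2/b}\Big(\frac{\|h\|}\kappa\Big)^{2-2/b}.\tag{13}$$

### A.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Take the constants of Lemma 3, and choose $c$ with $M_2c\le\delta\|y\|/8$. For $\kappa\le c/\tau$ we have $\|f(0)\|\le\kappa C^{-1/3}=o(1)$.

Let $s_1$ be the first time at which $\|f\|=\delta\|y\|/2$. Up to that time,

$$\|u-e\|\le2\|r-y\|/\|y\|\le\delta .$$

The time $s_1$ exists. Otherwise $\|r\|$ would stay bounded away from zero, so $s_\infty=\infty$, contradicting Lemma 3(i).

On $[0,s_1]$, the branches that are not heavy contribute at most $M_2\kappa\tau\le\delta\|y\|/8$ to the output. Hence $\|h\|\le\delta\|y\|$ on $[0,s_1]$, and $\|h\|\ge\delta\|y\|/8$ on an interval ending at $s_1$. Lemma 3(i) and (ii) now give part (b), together with

$$(1-\epsilon)s_*\le s_1\le(1+\epsilon/8)s_* .$$

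Since $\|r\|\in(1\pm\delta/2)\|y\|$ up to $s_1$, the corresponding time $t_1$ lies in the stated range. Part (a) follows from (6). Part (c) follows from (13) for large $C$, because $\epsilon(1-2/b)<\epsilon$ and $\kappa$ is at most polylogarithmic in $C$. $\square$

*Proof of Corollary 1.* Apply Theorem 2 with $\epsilon/2$, and let $c$ be its constant. If $\kappa\le c/\tau$, part (c) gives $\sup_{t'\le t_1}G>C^{1-2/b-\epsilon}$ for large $C$. The hypothesis then forces $t<t_1$, and part (a) applies. If $\kappa>c/\tau$, the right side of (9) is $O(\tau)$ and is eventually below $s_0$. Then (6) gives $\Delta=O(\tau)$ at all times.

For attainment, use Theorem 1 with $\kappa$ a large constant multiple of $1/\tau$, and note that $\|r(0)\|=\|y\|+o(1)$. $\square$

## B Proofs in Section 4

### B.1 Proof of Theorem 3

By (6) and the observation after (5), it suffices to prove $s_\infty=O(\tau)$. Put $U(s)=\int_0^su$.

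**Step 1. There is a constant $T_0$ such that $|U_i(s)|<T_0\tau$ for all $i$ and all $s<s_\infty$.**

Fix $i$ and a sign $\varsigma\in\{\pm1\}$. For a branch $w$, set

$$\xi=W_1x_i,\qquad\omega=(\xi,W_2,\dots,W_{b-1},\varsigma W_b),\qquad P(\omega)=(\varsigma W_b)W_{b-1}\cdots W_2\,\xi .$$

Let $\Omega$ be the open set on which all entries of $\omega$ are positive and all entries of $W_1x_j$, for $j\ne i$, are negative. On $\Omega$ the map $F$ is smooth, with $F_i=\varsigma P$ and $F_j=0$ for $j\ne i$. Thus, inside $\Omega$, the branch equation has a unique solution for given $u$, and it satisfies $\omega'=\varsigma u_i\nabla P(\omega)$. Writing $\varphi_t$ for the flow of $\nabla P$, this solution is

$$\omega(s)=\varphi_{\varsigma U_i(s)}(\omega(0)),\qquad W_1(s)=W_1(0)+(\xi(s)-\xi(0))x_i^T.\tag{14}$$

Since $-1\le\langle x_i,x_j\rangle\le0$, whenever $\xi(s)$ is positive we have, entrywise,

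$$W_1(s)x_j\le W_1(0)(x_j+x_i)\qquad(j\ne i).\tag{15}$$

Let $\omega_0$ be the point whose blocks each have equal positive entries and norm one. Then $\nabla P(\omega_0)=\omega_0$, so for $\mu>0$,

$$\varphi_t(\mu\omega_0)=\big(\mu^{2-b}-(b-2)t\big)^{-1/(b-2)}\omega_0 .$$

Put $T_0=(\mu/2)^{2-b}/(b-2)$. The field $\nabla P$ is positive and entrywise monotone on the positive orthant. By comparison, any trajectory starting entrywise above $\mu\omega_0/2$ stays positive and blows up by time $T_0$. By continuous dependence, there is an open neighborhood $\mathcal U$ of $\mu\omega_0$, lying above $\mu\omega_0/2$, whose trajectories also exist and stay positive for $t\in[-T_0,0]$.

Define the open set

$$O_{i,\varsigma}=\{w:\ \omega\in\mathcal U,\ \ W_1(x_j+x_i)<0\text{ entrywise for all }j\ne i\}.$$

By linear independence there is a point $w^0$ with $\omega(w^0)=\omega_0$ that satisfies these strict inequalities. Then $\mu w^0\in O_{i,\varsigma}$. Fix $\mu$ so small that all $2n$ of these sets meet $\{I<1\}$. By Lemma 1(c), each $\rho O_{i,\varsigma}$ contains an initial branch.

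Suppose $|U_i|$ first reaches $T_0\tau$ at some $s_2<s_\infty$, with sign $\varsigma$. Consider a branch starting in $\rho O_{i,\varsigma}$. Since $\varphi_t(\rho\omega)=\rho\varphi_{t/\tau}(\omega)$, its $\varphi$-trajectory is positive on $[-T_0\tau,t^+)$ and blows up at some $t^+\le T_0\tau$. Let $s_3\le s_2$ be the first time at which $\varsigma U_i=t^+$.

On $[0,s_3)$ the curve (14) stays in $\Omega$, by positivity and (15). By uniqueness in $\Omega$, the branch follows this curve. It is therefore unbounded as $s\uparrow s_3$, which contradicts continuity at $s_3<s_\infty$.

**Step 2. Bounding $s_\infty$.**

Let $y_{\min}=\min_i|y_i|$. For each $\varepsilon\in\{\pm1\}^n$, choose a matrix $E_\varepsilon$ with $E_\varepsilon x_i=\varepsilon_ix_i$ for all $i$. Let $M_4$ bound the operator norms of these matrices. Set

$$A_1=2+T_0\sum_i|y_i|,\qquad K=1+\frac{(4+2bM_4^2)A_1}{y_{\min}} .$$

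Take $\theta$ and $M_K$ from (8), and choose $c>0$ with $M_Kc\le\min\{1/K,\,y_{\min}/4\}$. If $\kappa\tau>c$, then (9) gives $s_\infty=O(\tau)$. So suppose $\kappa\tau\le c$ and, for a contradiction, $s_\infty>K\tau$.

Define

$$g=\alpha\sum_{k\in S_\theta}F(w_k),\qquad Q=\alpha\sum_{k\in S_\theta}\|w_k\|^2 .$$

Then $Q(0)=O(\kappa C^{-\theta/2}\log C)\le\tau$ for large $C$. On $[0,K\tau]$, (8) gives $\|f-g\|\le\min\{1/K,\,y_{\min}/4\}$. By (P2),

$$\frac{Q'}{2b}=\langle u,g\rangle=\langle u,y\rangle-\|r\|-\langle u,f-g\rangle .$$

Integrating and using Step 1, we get

$$\frac{Q(s)}{2b}+\int_0^s\|r\|\le A_1\tau\qquad(s\le K\tau).\tag{16}$$

Since $\|r\|$ is nonincreasing, $\|r\|\le y_{\min}/4$ from time $s_4=4A_1\tau/y_{\min}$ onward. Hence $|g_i|\ge y_{\min}/2$ for all $i$ on $[s_4,K\tau]$.

For small $t$, replacing $W_1$ by $W_1+tW_1E_\varepsilon$ multiplies $F_i$ by $1+t\varepsilon_i$. As in (P2), it follows that

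$$J^{(1)}(W_1E_\varepsilon)=(\varepsilon_iF_i(w))_{i\le n}\qquad\text{for all }J\in\partial F(w).$$

At almost every time in $[s_4,K\tau]$, choose $\varepsilon_i$ so that $\varepsilon_iu_ig_i=|u_ig_i|$. Writing $W_1^k$ for the first layer of branch $k$, the Cauchy–Schwarz inequality gives

$$\frac{y_{\min}}2\le\sum_i|u_ig_i|=\alpha\sum_{k\in S_\theta}\big\langle (W_1^k)',\,W_1^kE_\varepsilon\big\rangle\le M_4\sqrt{\kappa G\,Q}.$$

By (5) and (16),

$$\|r\|'\le-\frac{y_{\min}^2}{8bM_4^2A_1\tau}.$$

The residual therefore vanishes by time $s_4+2bM_4^2A_1\tau/y_{\min}=(K-1)\tau$. This is impossible, since $r\ne0$ on $[0,s_\infty)$. $\square$

### B.2 Proof of Proposition 1

The residual is a scalar that never vanishes, and $r(0)=y+o(1)$. Hence $u\equiv e$. Also $\Lambda=1$, since $|F(w)|\le\prod_a\|W_a\|$, with equality for a suitable single path of either sign.

Apply Lemma 3 with a small parameter $\epsilon'\le\epsilon/2$. It applies at every $s<s_\infty$. Thus $s_\infty\le(1+\epsilon'/8)s_*$, and $f\to y$.

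We sharpen Lemma 3(iv) to

$$\frac1C\sum_{k\notin\mathcal H}eF(w_k(s))=\lambda_0s+o(\tau),\tag{17}$$

where the error is in probability, uniformly over $s<s_\infty$ and over gradient flows. As in the proof of (iv), the initial values and the branches in $S_\theta\setminus\mathcal H$ contribute $o(\tau)$. Each slow branch satisfies

$$(eF)'=\|J_k\|^2\le M_1^2\|w_k(0)\|^{2b-2}.$$

The function $F$ is piecewise polynomial, so it is $C^1$ on an open set of full measure. Given $\eta>0$, choose a compact subset $\mathcal K$ of that set with $\mathbb E[\|w\|^{2b-2};\,w\notin\mathcal K]\le\eta$. Branches starting in $\mathcal K$ move by $O(\tau)$, so $J_k=\nabla F(w_k(0))^T+o(1)$ uniformly for them. By the law of large numbers,

$$\frac1C\sum_{k\notin S_\theta}\|J_k\|^2=\lambda_0+O(\eta)+o(1).$$

Integrating in $s$ and letting $\eta\to0$ proves (17).

Multiplying (17) by $\kappa$ gives

$$\frac{f(s)}y=\frac\beta{\beta_c}\cdot\frac s{s_*}+\frac{h(s)}y+o(1),\tag{18}$$

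and $h/y\ge0$ by Lemma 3(iii). The left side tends to one as $s\uparrow s_\infty$.

Suppose $\beta>\beta_c$. Then (18) gives $s_\infty\le(\beta_c/\beta+o(1))s_*$, which is at most $(1-\epsilon')s_*$ when $\epsilon'$ is small. No branch is ever heavy, and (13) gives $G\le M_3$.

Suppose $\beta<\beta_c$. For small $\epsilon'$, the first term on the right of (18) stays below one by a fixed amount. Hence $h/y$ is bounded below by a positive constant at all sufficiently late times. By Lemma 3(ii), those times satisfy $s\ge(1-\epsilon')s_*$. Equation (18) then gives

$$\Big|\frac hy-\Big(1-\frac\beta{\beta_c}\Big)\Big|\le\epsilon'+o(1)\le\epsilon,\qquad\text{with }|\mathcal H|\le C^{\epsilon'}.$$

Finally, $|h|=O(1)$ at all times, and $\kappa$ tends to infinity polylogarithmically. Both bounds on $\sup_tG$ follow from (13). $\square$
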